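# A Short Proof of the Convergence Bound for Polynomial Restart Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beattie, Embree, and Sorensen bounded the gap between an $m$-dimensional reachable invariant subspace of an arbitrary square matrix and a Krylov subspace of dimension $\ell\ge 2m$. We derive their theorem, with the same constants, from one identity for a filtered starting vector. The same identity gives their bound for restarted iterations, with repeated shifts allowed, and the earlier bound of Beattie, Embree, and Rossi without its factor $\sqrt2$. When the unwanted eigenvalues are enclosed in an infinite compact set that excludes the wanted ones, we also derive the asymptotic rate of the bounds directly, for Fekete and Leja shifts and, on Jordan regions, Fejér shifts. For such sets, examples show that the unrestarted bound cannot be improved by any constant factor.

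**Key words.** Krylov subspaces, Arnoldi algorithm, polynomial restarts, containment gap, subspace iteration

**AMS subject classification.** 15A18, 30E10, 65F15

## 1. Introduction.

A few eigenvalues of a large matrix $A\in\mathbb C^{n\times n}$ are usually computed by projection onto a Krylov subspace
$$\mathcal K_\ell(A,v)\equiv\operatorname{span}\{v,Av,\dots,A^{\ell-1}v\}.$$
To keep $\ell$ small, algorithms such as implicitly restarted Arnoldi [14] periodically replace $v$ by a filtered vector $\Phi(A)v$, where $\Phi$ is a polynomial. The accuracy available to any such method is limited by the angle between its search space and the wanted invariant subspace.

Saad [12] bounded this angle for a single eigenvector, and Jia [6] treated defective eigenvalues. Beattie, Embree, and Rossi [1] allowed invariant subspaces of any dimension. Beattie, Embree, and Sorensen [2] then obtained, by a more elementary argument, a bound with no separate factor for the conditioning of the wanted eigenvalues. Their main theorem [2, Thm. 3.3] has since been applied to polynomial preconditioning [4].

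The proof in [2] is the simplest we know of in the literature. It classifies a family of interpolating polynomials, reduces the gap to a max–min problem over that family, restricts the minimization to certain products, and inserts an orthogonal projection. Restarts require a second calculation. Our purpose is to show that these steps can be dropped. Split $v=g+b$ into wanted and unwanted parts. If $q(A)g=g$, then for every polynomial $\psi$,
$$\psi(A)q(A)v-\psi(A)g=q(A)\psi(A)b. \tag{1.1}$$
The left side is a Krylov vector minus a typical vector of the target subspace. The norm of the right side gives the theorem.

The approximant in (1.1) is the one that [2] eventually reaches, and the same cancellation occurs in its treatment of restarts. What changes is the route: we regard $q$ as a filter acting on the fixed subspace $\mathcal K_m(A,v)$, where $m$ is the target dimension. This is the viewpoint of subspace iteration, and Lemma 3.1 below is a variant of the standard estimate of Watkins and Elsner [15]. Lehoucq [7] applied their theory to restarted Arnoldi, and related reductions appear for symmetric problems in [9, 13]. Here the estimate is normalized so that the exact bounds of [2], and a sharper form of the bound of [1], follow by choosing $q$.

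Section 2 supplies definitions, and section 3.1 contains the entire proof of the main theorem. Nothing after that point is needed for it. The remaining sections treat restarts, prove the rate results that [2] quotes from approximation theory, and examine sharpness.

Throughout, $\|\cdot\|$ is the two-norm, $\|f\|_\Omega\equiv\max_{z\in\Omega}|f(z)|$, and $\mathcal P_k$ is the space of polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$.

## 2. Decomposition of the Starting Vector.

Divide the distinct eigenvalues of $A$ into *good* and *bad* ones; any of them may be defective or derogatory. Write $v=g+b$, where $g$ and $b$ lie in the sums of the good and bad generalized eigenspaces, and assume $g\neq0$. In the notation of [2], $g=\mathbf P_g\mathbf v_1$ and $b=\mathbf P_b\mathbf v_1$. Define the invariant subspaces
$$\mathcal U_g\equiv\operatorname{span}\{g,Ag,A^2g,\dots\},\qquad \mathcal U_b\equiv\operatorname{span}\{b,Ab,A^2b,\dots\},$$
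and let $A_g$ and $A_b$ be the restrictions of $A$ to them. The target is $\mathcal U_g$, the *maximal reachable invariant subspace*. Its distance from a subspace $\mathcal V$ is measured by the *containment gap*
$$\delta(\mathcal U_g,\mathcal V)\equiv\max_{0\ne u\in\mathcal U_g}\ \min_{x\in\mathcal V}\frac{\|u-x\|}{\|u\|},$$
which cannot increase when $\mathcal V$ is enlarged.

Let $\alpha$ be the monic polynomial of least degree with $\alpha(A)g=0$, and let $m=\deg\alpha$. Then $\alpha(A_g)=0$. By division by $\alpha$ and minimality of $m$, each vector of $\mathcal U_g$ equals $\psi(A)g$ for exactly one $\psi\in\mathcal P_{m-1}$. In particular, $\dim\mathcal U_g=m$.

The bounds involve two constants. The first is
$$\beta\equiv\max_{0\neq\psi\in\mathcal P_{m-1}}\frac{\|\psi(A)b\|}{\|\psi(A)g\|}.$$
For the second, fix a compact set $\Omega_b$ containing every bad eigenvalue and no good one. Let $\kappa(\Omega_b)$ be the least constant such that
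$$\|f(A_b)\|\le\kappa(\Omega_b)\,\|f\|_{\Omega_b} \tag{2.1}$$
for all $f$ analytic on $\Omega_b$. This is the constant of [2], where the left side is written $\|f(A)\Pi_b\|$ with $\Pi_b$ the orthogonal projection onto $\mathcal U_b$. We take it to be finite, since otherwise the bounds say nothing.

## 3. Convergence of Filtered Krylov Subspaces.

Every bound in this section comes from the answer to one question:

> How close to $\mathcal U_g$ is the subspace $\mathcal K_m(A,q(A)v)$?

### 3.1. The Bound for Krylov Subspaces without Restarts.

**Lemma 3.1.** *If $q$ is a polynomial for which $q(A_g)$ is invertible, then*
$$\delta\big(\mathcal U_g,\mathcal K_m(A,q(A)v)\big)\le\beta\,\|q(A_b)\|\,\|q(A_g)^{-1}\|.$$

*Proof.* Given $u\in\mathcal U_g$, write $q(A_g)^{-1}u=\psi(A)g$ with $\psi\in\mathcal P_{m-1}$. The vector $x=\psi(A)q(A)v$ lies in $\mathcal K_m(A,q(A)v)$, and $x-u=q(A)\psi(A)b$. Hence
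$$\|x-u\|\le\|q(A_b)\|\,\beta\,\|\psi(A)g\|\le\beta\,\|q(A_b)\|\,\|q(A_g)^{-1}\|\,\|u\|.\qquad\square$$

The main theorem of [2] is the case $q(A_g)=I$.

**Theorem 3.2** ([2, Thm. 3.3]). *For all $\ell\ge2m$,*
$$\delta\big(\mathcal U_g,\mathcal K_\ell(A,v)\big)\le\beta\,\kappa(\Omega_b)\min_{p\in\mathcal P_{\ell-2m}}\|1-\alpha p\|_{\Omega_b}. \tag{3.1}$$

*Proof.* For $p\in\mathcal P_{\ell-2m}$, put $q=1-\alpha p$. Then $q(A_g)=I$, and $\mathcal K_m(A,q(A)v)\subseteq\mathcal K_\ell(A,v)$ because $\deg q\le\ell-m$. Apply Lemma 3.1 and (2.1). $\square$

### 3.2. The Bound for Restarted Krylov Subspaces.

Let $\Phi$ be the product of all restart polynomials applied so far. Its roots are the *shifts*.

**Theorem 3.3.** *Suppose $\Phi$ has degree $M\ge1$ and no root in common with $\alpha$. Let $\Psi\in\mathcal P_{M-1}$ interpolate $1/\alpha$ at the roots of $\Phi$, counted with multiplicity. For all $\ell\ge2m-1$,*
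$$\delta\big(\mathcal U_g,\mathcal K_\ell(A,\Phi(A)v)\big)\le\beta\,\kappa(\Omega_b)\,\|1-\alpha\Psi\|_{\Omega_b}. \tag{3.2}$$

*Proof.* Put $q=1-\alpha\Psi$, so that $q(A_g)=I$. The interpolation conditions give $q=r\Phi$ with $r\in\mathcal P_{m-1}$, whence $\mathcal K_m(A,q(A)v)\subseteq\mathcal K_{2m-1}(A,\Phi(A)v)$. Apply Lemma 3.1 and (2.1). $\square$

For distinct shifts and $\ell=2m$, this is [2, eq. (3.10)].

### 3.3. Filters without Normalization.

Let $\Omega_g$ be a compact set that contains the good eigenvalues and is disjoint from $\Omega_b$. Define $\kappa(\Omega_g)$ by (2.1) with $A_g$ and $\Omega_g$ in place of $A_b$ and $\Omega_b$, and assume it is finite.

**Theorem 3.4.** *Let $\ell\ge m$, and let $q\in\mathcal P_{\ell-m}$ have no zero in $\Omega_g$. Then*
$$\delta\big(\mathcal U_g,\mathcal K_\ell(A,v)\big)\le\beta\,\kappa(\Omega_b)\,\kappa(\Omega_g)\,\frac{\max_{z\in\Omega_b}|q(z)|}{\min_{z\in\Omega_g}|q(z)|}.$$

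*Proof.* Since $1/q$ is analytic on $\Omega_g$, we have $\|q(A_g)^{-1}\|\le\kappa(\Omega_g)\|1/q\|_{\Omega_g}$. Also $\mathcal K_m(A,q(A)v)\subseteq\mathcal K_\ell(A,v)$. Apply Lemma 3.1 and (2.1). $\square$

Minimizing over $q$ gives the main result of [1], as recorded in [2, eq. (3.5)]. That version carries an extra factor $\sqrt2$ unless $\mathcal U_g\perp\mathcal U_b$.

### 3.4. Determining the Asymptotic Convergence Rate.

The rates of (3.1) and (3.2) are obtained in [2] from classical theorems on polynomial approximation; see [5, 10]. We prove the required statements here, so that the conclusion about restarts does not rest on those theorems.

Assume that $\Omega\equiv\Omega_b$ is infinite, and let $D$ be its diameter. For $\lambda\notin\Omega$, set
$$e_k(\lambda)\equiv\min\{\|p\|_\Omega:\ p\in\mathcal P_k,\ p(\lambda)=1\}.$$
These positive numbers satisfy $e_{j+k}\le e_je_k$, so the limit $\rho(\lambda)\equiv\lim_{k\to\infty} e_k(\lambda)^{1/k}$ exists. We consider $\Phi_M(z)=\prod_{j=1}^M(z-\tau_j)$ for three choices of shifts in $\Omega$.

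- *Fekete points* maximize $\prod_{i<j}|\tau_i-\tau_j|$.
- *Leja points* are chosen in succession, with $\Phi_0=1$ and $|\Phi_k(\tau_{k+1})|=\|\Phi_k\|_\Omega$.
- *Fejér points* are defined when $\Omega$ is a closed Jordan region. Let $G$ map its exterior conformally onto $\{|w|>1\}$, with $G(z)\sim z/c$ at infinity and $c>0$. By Carathéodory's theorem, $H=G^{-1}$ extends continuously to the unit circle, which it maps onto $\partial\Omega$. Take $\tau_j=H(e^{2\pi ij/M})$.

The next lemma is classical, as are the arguments for Fekete and Fejér points [5]. For Leja points we bound a product of greedy errors by a determinant, a device familiar from the analysis of greedy algorithms [3].

**Lemma 3.5.** *Let $\lambda\notin\Omega$ and $R_M(\lambda)\equiv\|\Phi_M\|_\Omega/|\Phi_M(\lambda)|$. For each of the three choices, $R_M(\lambda)^{1/M}\to\rho(\lambda)$. If $\Omega$ is a closed Jordan region, then $\rho(\lambda)=1/|G(\lambda)|$.*

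*Proof.* Since $R_M\ge e_M$, only upper bounds on $R_M$ are needed. Let $d=\operatorname{dist}(\lambda,\Omega)$.

*Fekete points.* Replacing $\tau_j$ by another point of $\Omega$ cannot increase the defining product, so $\|\Phi_M\|_\Omega\le D|\Phi_M'(\tau_j)|$. If $p$ attains $e_{M-1}(\lambda)$, Lagrange's formula gives
$$1=\bigg|\sum_{j=1}^M\frac{p(\tau_j)\,\Phi_M(\lambda)}{(\lambda-\tau_j)\,\Phi_M'(\tau_j)}\bigg|\le\frac{MD}{d}\,\frac{e_{M-1}(\lambda)}{R_M(\lambda)},$$
which suffices.

*Leja points.* The Vandermonde determinant of $\tau_1,\dots,\tau_M$ has modulus $V=\prod_{k<M}\|\Phi_k\|_\Omega$. Let $1\le s\le M$, let $p$ attain $e_{M-s}(\lambda)$, and consider the $M$ polynomials
$$(z-\lambda)^ip(z)\quad(0\le i<s),\qquad (z-\lambda)^s\Phi_k(z)\quad(0\le k<M-s).$$
They lie in $\mathcal P_{M-1}$. Their coefficient matrix in powers of $z-\lambda$ is block triangular, with two unit triangular diagonal blocks. Their values at the $\tau_j$ therefore form a determinant of modulus $V$.

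Divide the row belonging to $\tau_j$ by $(\tau_j-\lambda)^s$, and bound each of the $M!$ terms in the expansion of the determinant:
$$\frac{V}{|\Phi_M(\lambda)|^s}\le M!\;e_{M-s}(\lambda)^s\,d^{-s(s+1)/2}\prod_{k<M-s}\|\Phi_k\|_\Omega .$$
Cancel the last product against $V$, and use $\|\Phi_k\|_\Omega\ge D^{k-M}\|\Phi_M\|_\Omega$ for the remaining $s$ factors. This yields
$$R_M(\lambda)\le M^{M/s}\,(D/d)^{(s+1)/2}\,e_{M-s}(\lambda).$$
Take $s=\lceil\sqrt M\,\rceil$ and extract $M$th roots.

*Fejér points.* For $z\notin\Omega$, the function $w\mapsto(H(w)-z)/(w-G(z))$ is continuous and zero-free on $|w|\ge1$. It is analytic for $|w|>1$ and has the value $c$ at infinity. The mean value property for the logarithm of its modulus gives
$$\frac1{2\pi}\int_0^{2\pi}\log|H(e^{it})-z|\,dt=\log\big(c|G(z)|\big).$$
Now $M^{-1}\log|\Phi_M(z)|$ is a Riemann sum for the left side, so $|\Phi_M|^{1/M}\to c|G|$ uniformly on compact subsets of the exterior. Apply the maximum principle inside the curve $|G|=\sigma$ and let $\sigma\downarrow1$. We obtain $\limsup\|\Phi_M\|_\Omega^{1/M}\le c$, and thus $\limsup R_M(\lambda)^{1/M}\le1/|G(\lambda)|$.

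Conversely, for $p\in\mathcal P_k$ the maximum principle applied to $p/G^k$ in the exterior shows that $e_k(\lambda)\ge|G(\lambda)|^{-k}$. Both assertions follow. $\square$

Write $E_\ell\equiv\min_{p\in\mathcal P_{\ell-2m}}\|1-\alpha p\|_\Omega$, and let $\rho$ be the maximum of $\rho(\lambda)$ over the roots $\lambda$ of $\alpha$.

**Theorem 3.6.** *Let $\Omega=\Omega_b$ be infinite. Let $\Psi_M\in\mathcal P_{M-1}$ interpolate $1/\alpha$ at $M$ Fekete or Leja points or, if $\Omega$ is a closed Jordan region, at $M$ Fejér points. Then*
$$\lim_{\ell\to\infty}E_\ell^{1/\ell}=\lim_{M\to\infty}\|1-\alpha\Psi_M\|_\Omega^{1/M}=\rho .$$

*Proof.* Write $1-\alpha\Psi_M=r_M\Phi_M$. Then $r_M\in\mathcal P_{m-1}$ is the Hermite interpolant of $1/\Phi_M$ at the roots of $\alpha$. It is therefore a linear combination of fixed polynomials, whose coefficients are Taylor coefficients of $1/\Phi_M$ of order less than $m$ at those roots. The coefficient of $h^i$ in
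$$\frac{\Phi_M(\lambda)}{\Phi_M(\lambda+h)}=\prod_{j=1}^M\Big(1+\frac h{\lambda-\tau_j}\Big)^{-1}$$
has modulus at most $(M/\operatorname{dist}(\lambda,\Omega))^i$. Hence, with maxima over the roots of $\alpha$ and $C$ independent of $M$,
$$\max_\lambda e_{M+m-1}(\lambda)\le E_{M+2m-1}\le\|1-\alpha\Psi_M\|_\Omega\le CM^{m-1}\max_\lambda R_M(\lambda).$$
The first inequality holds because $1-\alpha p$ equals $1$ at each root. Take $M$th roots and apply Lemma 3.5. $\square$

The restarted bound (3.2) thus has the same rate as the unrestarted bound (3.1). On a Jordan region that rate is $\rho=1/\min_\lambda|G(\lambda)|<1$, which recovers [2, Cor. 3.6]. Only good eigenvalues that are roots of $\alpha$ enter the minimum.

## 4. Examples.

### 4.1. A Defective Example.

Suppose $\|A_b\|\le1$ and that, in an orthonormal basis, $A_g$ is a Jordan block with eigenvalue $\lambda$, $|\lambda|>1$, and superdiagonal entry $\gamma\neq0$. For $k\ge1$ define
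$$S_k(t)\equiv|\lambda|^{-k}\sum_{i=0}^{m-1}\binom{k+i-1}{i}\Big(\frac t{|\lambda|}\Big)^i .$$
Let $\ell\ge2m$. Taking $q=z^{\ell-m}$ in Lemma 3.1 and expanding $A_g^{-(\ell-m)}$ binomially gives
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le\beta\,S_{\ell-m}(|\gamma|).$$
Alternatively, put $M=\ell-2m+1$ and $q=z^Mr$, where $r\in\mathcal P_{m-1}$ is the Taylor polynomial of $z^{-M}$ at $\lambda$. Then $q(A_g)=I$, and $\|A_b-\lambda I\|\le1+|\lambda|$ gives
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le\beta\,S_{\ell-2m+1}(1+|\lambda|).$$
Normalizing the filter costs $m-1$ degrees, but it removes all dependence on $\gamma$ outside $\beta$. This is the trade-off observed numerically in [2, sect. 4.3].

### 4.2. Worst-Case Examples.

The proof of Theorem 3.2 uses a single filter for all of $\mathcal U_g$, and it predicts no convergence before $\ell=2m$. In the worst case, neither feature loses anything. For $m\le\ell<2m$, put $E_\ell=1$.

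**Proposition 4.1.** *Let $\Omega$ be an infinite compact set, let $\alpha$ be monic of degree $m\ge1$ with no root in $\Omega$, and let $\ell\ge m$ and $0<\theta<1$. There exist $A$ and $v$, with this $\alpha$ and with bad eigenvalues in $\Omega$, for which $\kappa(\Omega)=1$, $\beta>0$, and*
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\ge\theta\,\beta\,E_\ell .$$

The matrices constructed below are in general nonnormal on $\mathcal U_g$. We use the following theorem of Rivlin and Shapiro [11], in the manner of Liesen and Tichý [8]. If $q$ is the error of a best uniform approximation to a continuous function on $\Omega$ from a finite-dimensional space $\mathcal S\subseteq C(\Omega)$, then there are finitely many distinct points $z_i\in\Omega$ with $|q(z_i)|=\|q\|_\Omega$, and positive weights $\omega_i$ summing to one, such that $\sum_i\omega_i\overline{q(z_i)}f(z_i)=0$ for all $f\in\mathcal S$.

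*Proof.* Let $B$ be a diagonal matrix of order at least $m$ with distinct diagonal entries in $\Omega$, and let $b$ have no zero entry; both are specified below. For $\varepsilon>0$, give $\mathcal P_{m-1}$ the Hilbert norm $\|\psi(B)b\|/\varepsilon$. Let $A$ be the orthogonal direct sum of $B$ and multiplication by $z$ modulo $\alpha$ on this space, and let $g$ be the constant polynomial $1$. Then $\alpha$ is the minimal polynomial of $g$, $\beta=\varepsilon$, and $\kappa(\Omega)=1$.

By division by $\alpha$, each $x\in\mathcal K_\ell(A,v)$ has good part $\chi\in\mathcal P_{m-1}$ and bad part $\chi(B)b+w$, where
$$w\in\mathcal W\equiv\{\alpha(B)\phi(B)b:\ \phi\in\mathcal P_{\ell-m-1}\}.$$
If $u\in\mathcal U_g$ is represented by $\psi\neq0$, the triangle and Cauchy–Schwarz inequalities give
$$\operatorname{dist}(\psi(B)b,\mathcal W)\le\|(\psi-\chi)(B)b\|+\|\chi(B)b+w\|\le\sqrt{1+\varepsilon^2}\,\|u-x\|.$$
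Consequently
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\ge\frac{\beta}{\sqrt{1+\varepsilon^2}}\;\frac{\operatorname{dist}(\psi(B)b,\mathcal W)}{\|\psi(B)b\|}. \tag{4.1}$$
Since $\varepsilon$ is arbitrary, it remains to make the last ratio approach $E_\ell$.

If $\ell<2m$, then $\dim\mathcal W<m$. For any admissible $B$ and $b$, some $\psi\ne0$ has $\psi(B)b\perp\mathcal W$, and the ratio is $1$.

If $\ell\ge2m$, let $q=1-\alpha p_*$ attain $E_\ell>0$, and take $z_i$ and $\omega_i$ as above for $\mathcal S=\alpha\mathcal P_{\ell-2m}$. Because $1=q+\alpha p_*$, we have $\sum_i\omega_i\overline{q(z_i)}=E_\ell^2$. Choose $m-1$ further distinct points $\zeta_j\in\Omega$, and for $t>0$ set
$$\psi(z)=\prod_j(z-\zeta_j),\qquad B=\operatorname{diag}(z_i;\ \zeta_j),\qquad b=\big(\sqrt{\omega_i}/\psi(z_i);\ t,\dots,t\big).$$
Then $\psi(B)b=(\sqrt{\omega_i};\,0)$ is a unit vector. On $\mathcal P_{\ell-m-1}$, consider the linear functional
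$$F(\phi)=\sum_i\omega_i\overline{q(z_i)}\,\alpha(z_i)\phi(z_i)/\psi(z_i).$$
It vanishes whenever all $\phi(\zeta_j)$ vanish, for then $\phi\in\psi\mathcal P_{\ell-2m}$. Hence $F(\phi)=\sum_j\overline{\xi_j}\,\alpha(\zeta_j)\phi(\zeta_j)$ for some vector $\xi$ independent of $t$.

It follows that $y=(\sqrt{\omega_i}\,q(z_i);\,-\xi_j/t)$ is orthogonal to $\mathcal W$, while $y^*\psi(B)b=E_\ell^2$. The ratio in (4.1) is therefore at least $E_\ell^2/(E_\ell^2+\|\xi\|^2/t^2)^{1/2}$, which tends to $E_\ell$ as $t\to\infty$. $\square$

## Conclusions.

The gap bounds of [1] and [2] follow from one estimate for a filtered $m$-dimensional Krylov subspace. They correspond to three choices of filter:

- $q=1-\alpha p$ gives the main theorem of [2];
- such a $q$ that is divisible by $\Phi$ gives the restarted bound;
- any $q$ without zeros in $\Omega_g$ gives the bound of [1], with no factor $\sqrt2$.

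For infinite $\Omega_b$, Proposition 4.1 shows that the constant and the threshold $\ell=2m$ in the first bound are best possible in the worst case. As in [2], the rate results concern shifts prescribed from $\Omega_b$. They make no claim about the convergence of exact shifts.
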